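# Determinantal Processes and Simultaneous Observability

Claude

*Autonomous unpublished manuscript*

**Abstract:** The absolute values of the points of the infinite Ginibre ensemble, and those of the zeros of the i.i.d. Gaussian power series, are distributed as independent random variables. We ask which curves can take the place of concentric circles in these results. For the Ginibre ensemble, two distinct smooth Jordan domains divide the points as they would divide independent points only if they are concentric discs. For the Gaussian zeros there is a second family: after a conformal map of the unit disc onto an ellipse, the elliptic radii of the zeros are independent, with explicit laws. We prove that there are no further examples among pairs of smooth Jordan domains, or triples of arbitrary Jordan domains, with closures in the disc. Analytically, this says that a complete system of functions orthogonal over the disc and over such domains exists only when all the domains are conformal images, under one map, of concentric discs or confocal ellipses.

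## 1. Introduction

Kostlan [10] discovered that the absolute values of the Ginibre points, taken as a set, have the law of independent random variables. Peres and Virág [13] found the same phenomenon for the zeros of a Gaussian power series. Hough, Krishnapur, Peres and Virág [8] traced both results to a property of concentric annuli that they called simultaneous observability. They suggested that a simple description of joint counts requires this property, and remarked that they knew no interesting examples without radial symmetry. This leads to the question that we study here:

> *For which domains are the counts of these two processes distributed as the counts of independent points?*

Let $\mathcal X$ be a determinantal process whose kernel is the locally trace class projection onto a subspace $\mathcal H\subset L^2(\mu)$. For a relatively compact Borel set $D$, define a trace class operator $T_D$ on $\mathcal H$ by
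$$\langle T_D\phi,\psi\rangle=\int_D\phi\,\overline\psi\,d\mu .$$

**Definition 1.** The sets $D_1,\dots,D_r$ are **simultaneously observable** if $\mathcal H$ has an orthonormal basis that is also orthogonal on each $D_i$. Equivalently, the operators $T_{D_i}$ commute.

This is the form in which Definition 8 of [8] is used there. Its probabilistic meaning is as follows.

**Proposition 2.** *For disjoint relatively compact Borel sets $D_1,\dots,D_r$, the following are equivalent.*

*(a) The sets are simultaneously observable.*

*(b) For some numbers $p_{k,i}$, the vector $(\mathcal X(D_1),\dots,\mathcal X(D_r))$ has the law of the cell counts of independent balls, where ball $k$ lands in cell $i$ with probability $p_{k,i}$ and may miss all the cells.*

That (a) implies (b) is Proposition 9 of [8]. The converse is a probabilistic form of a theorem of Motzkin and Taussky [11], extended to compact operators by Kaplansky [9].

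We consider the following two processes.

1. The **infinite Ginibre ensemble**. Here $d\mu=\pi^{-1}e^{-|z|^2}d^2z$ on $\mathbb C$, and $\mathcal H$ consists of the entire functions in $L^2(\mu)$.
2. The **Gaussian zeros**, that is, the zeros in the unit disc $\mathbb D$ of a power series with i.i.d. standard complex normal coefficients. By [13], $\mathcal H$ is the Bergman space $L^2_a(\mathbb D)$ of holomorphic functions that are square integrable with respect to area.

Jordan domains are always bounded, and we call one **smooth** if its boundary is a regular $C^\infty$ curve. Our first result is a converse to Kostlan's theorem.

**Theorem 3.** *Two distinct smooth Jordan domains are simultaneously observable for the infinite Ginibre ensemble if and only if they are concentric discs.*

For the Gaussian zeros the analogous statement is false.

**Theorem 4.** *Let $L>0$, and let $h$ map $\mathbb D$ conformally onto the ellipse $\{w+1/w: 1\le|w|<e^L\}$. Define $\xi(z)\in[0,L)$ by $h(z)=w+1/w$, $|w|=e^{\xi(z)}$. Then the set of values of $\xi$ at the Gaussian zeros has the law of $\{Y_1,Y_2,\dots\}$, where the $Y_k$ are independent and*
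$$\mathbf P(Y_k\le s)=\frac{\sinh 2ks}{\sinh 2kL},\qquad 0\le s\le L .$$

The level curves of $\xi$ shrink to a hyperbolic geodesic segment, so they are not a family of concentric circles. As $L\to\infty$, the law of $e^{Y_k-L}$ tends to the law with distribution function $x^{2k}$ on $[0,1]$, which appears in the theorem of Peres and Virág.

Theorem 4 follows quickly from the classical orthogonality of Chebyshev polynomials on confocal ellipses; see Walsh [19], and [12] for Coulomb gases built on it. Our main result is that nothing else can occur.

**Theorem 5.** *Consider either two distinct smooth Jordan domains or three distinct arbitrary Jordan domains, with closures in $\mathbb D$. They are simultaneously observable for the Gaussian zeros if and only if some conformal map of $\mathbb D$ takes them, together with $\mathbb D$ itself, to concentric discs or to confocal ellipses.*

**Remark 6.** For two domains $U,V$ as in Theorem 3 or 5, the same geometric conditions decide whether the counts in $U\cap V$, $U\setminus V$ and $V\setminus U$ are those of independent balls. Indeed, if they are, then $T_U$ and $T_V$ commute by Proposition 2. Conversely, the domains listed in the theorems are nested, so the operators of the cells commute.

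**Remark 7.** The earlier inverse results known to us assume either the form of the basis or some symmetry.

- Szegő [18] classified the systems of *polynomials* that are orthogonal, for weighted arc length, on a whole family of level curves.
- Andersson [2] and Abreu and Dörfler [1] recover discs from the assumption that monomials are eigenfunctions of $T_D$.
- The $T_D$ are Toeplitz operators. Čučković and Rao [4] and Bauer and Lee [3] describe commuting pairs when one symbol is already known to be radial.
- Grudsky, Quiroga-Barranco and Vasilevski [5] classify sufficiently rich families of symbols whose operators commute on *all* the standard weighted Bergman spaces. The ellipses do not appear in that classification.

In Theorems 3 and 5 the basis is unrestricted and there is only one space. Two domains are the fewest for which anything can be said, since for one domain the eigenfunctions of $T_D$ always provide a basis. These are Bergman's doubly orthogonal functions, for which few explicit examples are known; see Gustafsson, Putinar and Shapiro [6].

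## 2. Independent counts

For disjoint sets we use the standard formula (see [16])
$$\mathbf E\prod_i(1+t_i)^{\mathcal X(D_i)}=\det\Big(I+\sum_i t_iT_{D_i}\Big).\tag{1}$$

*Proof of Proposition 2.* Condition (b) says that (1) equals $\prod_k(1+\sum_it_ip_{k,i})$. If (a) holds, take the $p_{k,i}$ to be the joint eigenvalues.

Assume (b). Then $\sum_kp_{k,i}=\mathbf E\mathcal X(D_i)<\infty$, so the product formula holds for all complex $t_i$. Fix $j$ and positive numbers $s_i$, and put
$$S=\sum_i s_iT_{D_i},\qquad T=T_{D_j},\qquad a_k=\sum_is_ip_{k,i},\qquad b_k=p_{k,j}.$$
Differentiating $\log\det(I-(S+tT)/z)$ twice at $t=0$ gives
$$\operatorname{tr}\big[((z-S)^{-1}T)^2\big]=\sum_k\frac{b_k^2}{(z-a_k)^2}.$$
Let $P_\alpha$ be the eigenprojection of $S$ at $\alpha>0$. Comparing double poles, we find that the Hilbert–Schmidt norm satisfies $\|P_\alpha TP_\alpha\|_2^2=\sum_{a_k=\alpha}b_k^2$. Letting $z\to\infty$ gives $\|T\|_2^2=\sum_kb_k^2$.

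Since $a_k=0$ forces $b_k=0$, it follows that $T=\sum_\alpha P_\alpha TP_\alpha$. Thus $T$ commutes with $S$ for every choice of the $s_i$, which proves (a). □

*Proof of Theorem 4.* Let $C_k$ be the polynomial with $C_k(w+1/w)=w^k+w^{-k}$. Green's formula gives
$$\int_{\{\xi<s\}}(C_k\circ h)'\,\overline{(C_l\circ h)'}\,d^2z=2\pi k\sinh(2ks)\,\mathbf 1_{k=l},\qquad 0<s\le L .$$
Polynomials are dense in the Bergman space of the ellipse. Hence the functions $(C_k\circ h)'$, $k\geq1$, form a common eigenbasis of the operators $T_{\{\xi<s\}}$, with eigenvalues $\sinh(2ks)/\sinh(2kL)$. By (1), the two point processes in the theorem have the same joint counts in disjoint intervals. □

**Example 8 (The sine process).** Some processes have no examples at all. Let $P$ be the projection of $L^2(\mathbb R)$ onto the functions with spectrum in an interval, and let $U,V$ be disjoint bounded sets of positive measure. If $T_U$ and $T_V$ commuted, then for each $\phi\in\mathcal H$ the compactly supported function $\mathbf 1_UT_V\phi-\mathbf 1_VT_U\phi$ would be annihilated by $P$, and so would vanish. The entire function $T_V\phi$ would then vanish on $U$, giving $T_V=0$, which is absurd.

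## 3. Faber polynomials

Let $\Omega$ be a Jordan domain. Let
$$\Psi(w)=\beta w+a+O(1/w),\qquad\beta>0,$$
map $\{|w|>1\}$ conformally onto the exterior of $\Omega$, and write $W=\Psi^{-1}$. Let $\Omega_t$ be the interior of the curve $\Psi(\{|w|=t\})$, so that $\Omega_1=\Omega$.

The symmetric **Grunsky matrix** $g=(g_{mn})_{m,n\ge1}$ is defined by
$$\log\frac{\Psi(w)-\Psi(\zeta)}{\beta(w-\zeta)}=-\sum_{m,n\ge1}\frac{g_{mn}}{\sqrt{mn}}\,w^{-m}\zeta^{-n}.\tag{2}$$
The **Faber polynomial** $F_n$ has degree $n$ and satisfies
$$F_n(\Psi(w))=w^n+E_n(w),\qquad E_n(w)=\sum_{m\ge1}\sqrt{n/m}\;g_{mn}w^{-m}.\tag{3}$$
We need the following classical facts; see [14].

**Fact 9.** Polynomials are dense in $L^2_a(\Omega)$, and $\|g\|\le1$ on $\ell^2$. If $\Omega$ is smooth, then $\|g\|<1$, and $\Psi$ extends smoothly and injectively to $|w|\ge1$ with $\Psi'\ne0$.

Suppose that $\Omega$ is smooth. Then (2) is smooth on the torus, so $g_{mn}$ decays faster than any power of $m+n$. In particular $E_n\to0$ uniformly on $|w|\ge1$, and the $F_n$ are uniformly bounded on $\overline\Omega$.

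Let $e_n$ be the standard basis of $\ell^2$, let $N=\operatorname{diag}(1,2,\dots)$, and put $f_n=F_n'/\sqrt n$. If $\Phi'=\sum c_nf_n$ is a polynomial, then
$$\Phi(\Psi(w))=\text{const}+\sum_{n\ge1}\frac{c_nw^n+(gc)_nw^{-n}}{\sqrt n}.\tag{4}$$
For $t\ge1$, Green's formula now gives
$$\frac1\pi\int_{\Omega_t}|\Phi'|^2d^2z=\langle M_tc,c\rangle,\qquad M_t=t^{2N}-g^*t^{-2N}g .\tag{5}$$
This quantity lies between $(1-\|g\|^2)\|t^Nc\|^2$ and $\|t^Nc\|^2$. Hence $c\mapsto\sum c_nf_n$ identifies $\{c:t^Nc\in\ell^2\}$ with $L^2_a(\Omega_t)$. Formula (5) holds on this whole space, and so does (4) for $1<|w|<t$.

## 4. The Ginibre ensemble

We first show that the eigenfunctions of $T_\Omega$ have asymptotics of the kind familiar for orthogonal polynomials (compare Suetin [17]).

**Lemma 10.** *Let $\Omega$ be smooth, and let $S$ be a bounded holomorphic function in its exterior with $2\operatorname{Re}S=|z-a|^2$ on $\partial\Omega$. Every infinite orthonormal sequence of eigenfunctions of $T_\Omega$ has a subsequence $\phi_j$ such that, for some constants $A_j$ and integers $k_j\to\infty$,*
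$$A_j\,\phi_j(z)\,W(z)^{-k_j}\longrightarrow\Lambda_\Omega(z):=W'(z)\,e^{\overline az+S(z)}$$
*locally uniformly in $\mathbb C\setminus\overline\Omega$.*

*Proof.* The unitary map $\phi\mapsto\phi(z+a)e^{-\overline az-|a|^2/2}$ reduces us to $a=0$. Then $|\Psi(w)|^2=\beta^2|w|^2+O(1)$, and so
$$e^{-|z|^2}\asymp\int_1^\infty\mathbf 1_{\Omega_t}(z)\,te^{-\beta^2t^2}dt .$$
Write $\langle\cdot,\cdot\rangle_\Omega$ for the inner product of $L^2(\Omega,\mu)$. For $\phi=\sum c_nf_n$, (5) yields
$$\|\phi\|_\Omega^2\asymp\sum|c_n|^2,\qquad\|\phi\|^2\asymp\sum\nu_n|c_n|^2,\qquad\text{where }\nu_n=n!\,\beta^{-2n}.$$
By the min-max principle, the $k$th largest eigenvalue of $T_\Omega$ satisfies $\lambda_k\asymp1/\nu_k$.

Let $\phi$ be an eigenfunction for $\lambda_k$ with $\|\phi\|_\Omega=1$, where $k$ is large. Then $\|\phi\|^2=1/\lambda_k$, so
$$|c_n|\le C(\beta/\sqrt k)^{\,n-k}\qquad(n>k).\tag{6}$$
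For $q$ in the span of $f_1,\dots,f_{k-1}$ we have
$$|\langle\phi,q\rangle_\Omega|=\lambda_k|\langle\phi,q\rangle|\le\lambda_k^{1/2}\|q\|\le Ck^{-1/2}\|q\|_\Omega.\tag{7}$$
Together these give $1=\overline{c_k}\langle\phi,f_k\rangle_\Omega+o(1)$, so $|c_k|$ is bounded below.

By (4),
$$u_k(w):=\frac{\phi(\Psi(w))\Psi'(w)}{\sqrt k\,w^{k-1}}=\sum_n\sqrt{\tfrac nk}\,c_nw^{n-k}-\sum_n\sqrt{\tfrac nk}\,(gc)_nw^{-n-k}.$$
The second sum tends to zero uniformly on $|w|\geq1$, by the decay of $g_{mn}$. The terms of the first sum with $n>k$ have total $o(1)$, locally uniformly, by (6). The remaining part is bounded in the Hardy space $H^2$ of $\{|w|>1\}$ and has constant term $c_k$. So along a subsequence $u_k$ converges to a nonzero $u\in H^2$, weakly on the circle and locally uniformly outside it.

Fix $m\ge1$ and let $n=k-m$. By Green's formula,
$$\langle\phi,f_n\rangle_\Omega=\frac1{2\pi i\sqrt n}\oint_{\partial\Omega}\phi\,\overline{F_n}\,e^{-|z|^2}dz+\frac1{\sqrt n}\int_\Omega z\phi\,\overline{F_n}\,d\mu .$$
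The left side tends to zero by (7), and the last term does too. Using (3), we obtain in the limit
$$\int_{|w|=1}u(w)\,w^me^{-|\Psi(w)|^2}|dw|=0 .$$
Thus $ue^{-|\Psi|^2}$ has no negative Fourier modes.

Put $s=S\circ\Psi$, so that $|\Psi|^2=s+\overline s$ on the circle. Multiplying by $e^{\overline s}$, we see that $ue^{-s}$ has no negative modes. It has no positive modes either, so $u$ is a nonzero multiple of $e^s$. This is the claim, with $k_j=k-1$. □

*Proof of Theorem 3.* Discs centred at $0$ are simultaneously observable because the monomials are orthogonal on them. The unitary map above handles other centres.

Conversely, suppose that $U\ne V$ have a common eigenbasis. Apply Lemma 10 to $U$ and then, along the subsequence, to $V$. Outside a large disc, constant multiples of $W_V^{l_j}/W_U^{k_j}$ converge to $\Lambda_U/\Lambda_V$. The limit has winding number zero on large circles, so eventually $l_j=k_j$. Taking logarithmic derivatives and dividing by $k_j$ shows that $W_U/W_V$ is constant. Hence $\Lambda_U/\Lambda_V$ is constant as well.

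After exchanging the domains and translating, we therefore have $U=\Omega$ and $V=\Omega_r$ with $r>1$ and $a=0$. Moreover $S_U-S_V$ is constant. So for $s=S_U\circ\Psi=\sum_{m\ge0}s_mw^{-m}$, the function $|\Psi|^2-2\operatorname{Re}s$ is constant on each of the circles $|w|=1$ and $|w|=r$.

Write $\Psi=\sum_{j\le1}a_jw^j$. Comparing Fourier coefficients gives
$$\sum_ja_{j+m}\,\overline{a_j}\;t^{2(j+m)}=\overline{s_m}\qquad\text{for }m\ge1,\ t\in\{1,r\}.$$
Subtracting the two cases shows that
$$\big(\Psi(r^2w)-\Psi(w)\big)\,\overline{\Psi(w)}$$
has no positive modes on the unit circle. It therefore extends to a bounded holomorphic function on $|w|>1$.

By univalence the first factor has no zeros in $|w|\ge1$, and it has a pole at infinity. Dividing by it, we see that $\overline\Psi$ has only negative modes. Hence $\Psi(w)=\beta w$. □

## 5. The Gaussian zeros

The argument of Section 4 rests on the Gaussian weight, through the factor $e^S$. For the Gaussian zeros there is no weight. The leading asymptotics will show that the boundaries are level curves of one conformal map, and we shall then extract their shape from exponentially small terms.

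### *Reduction to level curves*

**Lemma 11.** *Let $U\ne V$ be simultaneously observable Jordan domains, not necessarily smooth, with closures in $\mathbb D$. Then, after possibly exchanging them, $\overline U\subset V$. Moreover there is a conformal map $h$ of $\mathbb D$, depending only on $U$, such that $\Omega=h(U)$ satisfies $h(V)=\Omega_r$ and $h(\mathbb D)=\Omega_R$ for some $1<r<R$.*

*Proof.* Let $U^*$ be the reflection of $U$ in the unit circle, and let $G=\widehat{\mathbb C}\setminus\overline{U^*}$. Let $\omega_U$ be harmonic in the ring $G\setminus\overline U$, with boundary values $-1$ on $\partial U$ and $1$ on $\partial U^*$. By symmetry it vanishes on the unit circle.

Let $\phi_k$ be the common orthonormal basis, and write $T_U\phi_k=e^{-2L_k}\phi_k$, so that $L_k\to\infty$. The formula
$$\phi_k(z)=\frac{e^{2L_k}}\pi\int_U\frac{\phi_k(\zeta)\,d^2\zeta}{(1-z\overline\zeta)^2}$$
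continues $\phi_k$ to $G$. Since $\|\phi_k\|_{L^2(U)}=e^{-L_k}$, we have $\phi_k=O(e^{L_k})$ locally uniformly in $G$, and $\phi_k=O(e^{-L_k})$ locally uniformly in $U$. Also $\max_{|z|=1}|\phi_k|\ge\pi^{-1/2}$.

We use the compactness theorem for subharmonic functions and Hartogs' lemma [7, Theorem 4.1.9]. They show that the sequence $L_k^{-1}\log|\phi_k|$ is precompact in $L^1_{\rm loc}(G)$, and that each subharmonic limit $v$ satisfies
$$v\le1\text{ on }G,\qquad v\le-1\text{ on }U,\qquad\max_{|z|=1}v\ge0 .$$
A domain is non-thin at each of its boundary points [15, Theorem 3.8.3], so $v\le-1$ on $\partial U$ too. Thus $v\le\omega_U$ in the ring, with equality at a point of the unit circle. By the maximum principle, $v=\omega_U$ in the ring.

The same argument applies to $V$, with the same functions $\phi_k$. So $\omega_U$ and $\omega_V$ are proportional near the unit circle.

Let $\psi_U$ map $\{\rho_U<|w|<1\}$ conformally onto $\mathbb D\setminus\overline U$, preserving the unit circle and the point $1$. Define $\psi_V$ likewise. The functions $\log|\psi_U^{-1}|$ and $\log|\psi_V^{-1}|$ are proportional near the circle and have the same flux, so they are equal. Hence $\psi_U=\psi_V$ on their common annulus. Since $U\neq V$, we may assume that $\rho_U<\rho_V$, and then $\partial V=\psi_U(\{|w|=\rho_V\})$.

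Finally, glue $\mathbb D$ to $\{\rho_U<|w|\le\infty\}$ along $\psi_U$. The result is a sphere. Uniformize it, sending $w=\infty$ to $\infty$, and let $h$ be the restriction to $\mathbb D$. The claim follows with $r=\rho_V/\rho_U$ and $R=1/\rho_U$. □

### *Three level curves*

**Proposition 12.** *Let $\Omega$ be a smooth Jordan domain and let $1<r<R$. If $L^2_a(\Omega_R)$ has an orthonormal basis that is orthogonal on $\Omega$ and on $\Omega_r$, then $\Psi(w)=\beta(w+b/w)+a$ for some $|b|<1$.*

Throughout the proof we assume these hypotheses, and also that $\Psi$ is not affine. Put
$$\theta=r^2/R^2,\qquad\gamma_n=\|ge_n\|,\qquad\sigma=\limsup_n\gamma_n^{1/n}\le1 .$$
The plan is to continue $\Psi$ inward across the circle $|w|=\sigma$, and then to show that $g^*g$ is nearly diagonal. This forces $\Psi$ to map the annulus $\sigma<|w|<1$ two-to-one onto $\Omega$, which characterizes the ellipse.

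Let $\Phi'=\sum c_nf_n$ be an element of the basis, with squared norms $\lambda_1$ and $\lambda_r$ on $\Omega$ and $\Omega_r$. By (5), $M_rc=\lambda_rM_Rc$. In other words,
$$(\lambda_rR^{2n}-r^{2n})\,c_n=(g^*y)_n,\qquad y=(\lambda_rR^{-2N}-r^{-2N})gc\in\ell^2 .$$
Hence $c_n=O(\gamma_nR^{-2n})$, and the series (4) converges for $1<|w|<R^2/\sigma$. For $t\in\{1,r\}$, the function
$$\Theta_t(w)=\overline{(\Phi\circ\Psi)(t^2/\overline w)}$$
is therefore holomorphic for $\sigma t^2/R^2<|w|<t^2$. On the circle $|w|=t$ it equals $\overline{\Phi\circ\Psi}$.

Put $\kappa=\lambda_1/\lambda_r$. For every polynomial $q$, Green's formula and Cauchy's theorem give
$$\oint_{\partial\Omega}q\,\overline\Phi\,dz=\kappa\oint_{\partial\Omega_r}q\,\overline\Phi\,dz=\kappa\oint_{\partial\Omega}q\,(\Theta_r\circ W)\,dz .$$
So there is a function $H$, holomorphic in $\Omega$ and smooth on $\overline\Omega$, such that
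$$H=\overline\Phi-\kappa\,\Theta_r\circ W\qquad\text{on }\partial\Omega.\tag{8}$$
Each basis element has its own $\kappa$, $\Theta_t$ and $H$.

**Lemma 13.** *(i) For each $z_0\in\overline\Omega$, some basis element has $H'(z_0)\ne0$.*

*(ii) For each $z_0\in\partial\Omega$, the vectors $\big(\overline{\Phi'(z_0)},H'(z_0)\big)$ span $\mathbb C^2$.*

*Proof.* The basis elements have no common zero. So if either statement fails, there is a constant $\alpha$ such that
$$H'(z_0)=\alpha\,\overline{\Phi'(z_0)}\tag{9}$$
for all of them, with $\alpha=0$ if $z_0\in\Omega$.

We work in a conformal coordinate in which $\Omega_r$ is the unit disc; this only changes $\alpha$ by a nonzero factor. In this coordinate, $\Theta_r\circ W$ continues as $\overline{\Phi(1/\overline z)}$ to a bounded holomorphic function on the whole exterior of $\Omega$. By (8), $H$ differs by a constant from the Cauchy integral
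$$\frac1{2\pi i}\oint_{\partial\Omega}\frac{\overline{\Phi(\zeta)}}{\zeta-z}\,d\zeta .$$
With $H$ defined by this integral, both sides of (9) are conjugate-linear in $\Phi$ and continuous in $C^\infty(\overline\Omega)$. By completeness of the basis and polynomial approximation, (9) holds for every $\Phi$ that is holomorphic in $\Omega$ and smooth on $\overline\Omega$.

Let $\eta:\Omega\to\mathbb D$ be a Riemann map. For $p\in\Omega\setminus\{z_0\}$, take $\Phi=\eta/(1-\overline{\eta(p)}\eta)$. On the boundary, $\overline\Phi=1/(\eta-\eta(p))$, so
$$H(z)=\frac1{\eta(z)-\eta(p)}-\frac1{\eta'(p)(z-p)} .$$
At a boundary point with unit tangent $\tau$ we also have $\overline{\Phi'}=-\tau^2\eta'/(\eta-\eta(p))^2$. Thus (9) becomes
$$\frac1{(z_0-p)^2}=\frac{C\,\eta'(p)}{(\eta(z_0)-\eta(p))^2},$$
with $C$ independent of $p$. Integrating in $p$ shows that $\eta$ is a Möbius map.

So $\Omega$ is a round disc in this coordinate, and we may take it to be centred. Returning to the original coordinate, some conformal map $\chi:\Omega_r\to\mathbb D$ takes $\Omega_r\setminus\overline\Omega$ to a round annulus. Then $\chi\circ\Psi$ is linear, so $\Psi$ extends holomorphically to $|w|<r$. Hence $\Psi$ is affine, a contradiction. □

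**Lemma 14.** *(i) $\Psi$ extends univalently to $|w|>\rho$ for some $\rho<1$, and $0<\sigma\le\rho$.*

*(ii) $\Psi$ extends holomorphically to a neighbourhood of $\{|w|\ge\sigma\}$, and maps $\{\sigma<|w|<1\}$ into $\Omega$.*

*(iii) Some point of the circle $|w|=\sigma$ is mapped to $\partial\Omega$.*

*(iv) For some $\sigma_1<\sigma$ we have $\delta_n:=\|r^{-N}ge_n\|=O(\sigma_1^n)$.*

*Proof.* Fix $z_0\in\partial\Omega$, and choose two basis elements whose vectors in Lemma 13(ii) are independent. The map
$$(s,w)\mapsto\big(\overline{\Phi_i(\overline s)}-\kappa_i\Theta_{r,i}(w)\big)_{i=1,2}$$
is holomorphic near $(\overline{z_0},W(z_0))$, because $\theta\sigma<1<r^2$. Differentiating (8) along the boundary shows that the column space of its Jacobian contains $(H_i'(z_0))_i$ as well as $(\overline{\Phi_i'(z_0)})_i$. So the map is locally invertible.

By (8), on the boundary near $z_0$ the function $W$ is a holomorphic function of $(H_1,H_2)$. This extends $W$ to the inside, and the extension is holomorphic across $\partial\Omega$ by Morera's theorem. On $\partial\Omega$ the map $W$ is injective with nonzero derivative. Hence $\Psi$ extends univalently to some region $|w|>\rho$ with $\rho<1$. After increasing $\rho$ slightly, Fact 9 applied to $\Psi(\rho w)$ gives $|g_{mn}|\le\rho^{m+n}$. Thus $\sigma\le\rho$. Also, by (8), each $H$ is now holomorphic near $\overline\Omega$.

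The series (2) converges for $|w|>\sigma$ and $|\zeta|>1$. Exponentiating it continues $\Psi$ to $|w|>\sigma$, and shows that $\Psi(w)\ne\Psi(\zeta)$ when $\sigma<|w|<1<|\zeta|$. So the annulus $\sigma<|w|<1$ is mapped into $\overline\Omega$, and hence into $\Omega$ by openness. If $\sigma$ were $0$, the singularity at the origin would be removable and $\Psi$ would be affine. This proves (i).

By (8) and analytic continuation,
$$H\circ\Psi=\Theta_1-\kappa\Theta_r\qquad\text{on }\sigma<|w|<1 .$$
The right side is holomorphic on the larger annulus $\theta\sigma<|w|<1$. Let $|w_0|=\sigma$. The cluster set of $\Psi$ at $w_0$ is a connected subset of $\overline\Omega$ on which every $H$ is constant. Some $H$ is nonconstant, so the cluster set is a single point $z_0$. By Lemma 13(i) we may choose $H$ with $H'(z_0)\ne0$. Then $H^{-1}\circ(\Theta_1-\kappa\Theta_r)$ continues $\Psi$ across $w_0$, which proves (ii).

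The domains $\Omega_t$ now make sense for all $t>\rho$. For each such $t$, the bound $|g_{mn}|\le\rho^{m+n}$, formula (3) and the maximum principle give
$$F_m=O(t^m)\ \text{ on }\Omega_t,\qquad F_m=W^m+O(t^m)\ \text{ outside }\Omega_t.\tag{10}$$
Suppose that $\Psi(\{|w|=\sigma\})\subset\Omega_t$. The same then holds for a circle of some radius $\sigma'<\sigma$. Cauchy's estimate for $E_m=F_m\circ\Psi-w^m$ on that circle yields
$$|g_{mn}|\le C\sqrt n\;t^m\sigma'^{\,n}.$$
If (iii) failed we could take $t<1$, contradicting the definition of $\sigma$. We can always take $1<t<r$, and this gives (iv). □

**Lemma 15.** $\displaystyle\sum_{m\ne n}|(g^*g)_{nm}|\,\sigma^{-m-n}<\infty.$

*Proof.* Define an operator $Q$ on $L^2_a(\Omega_r)$ by
$$\int_{\Omega_r}(Q\phi)\,\overline\psi\,d^2z=\int_\Omega\phi\,\overline\psi\,d^2z .$$
Our basis is complete in $L^2_a(\Omega_r)$, since polynomials are dense there. It diagonalizes $Q$, with eigenvalues $\kappa\in(0,1]$. Hence $Q$ also acts as a bounded self-adjoint operator on $L^2_a(\Omega_R)$.

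Identify $Q$ with its matrix in the basis $(f_n)$. By (5), the matrix $M_RQ$ is Hermitian, and $M_rQ=M_1$. The latter equation reads
$$r^{2N}Q=I-g^*g+g^*r^{-2N}gQ.\tag{11}$$
Applying $gr^{-2N}$ to the $m$th column gives $\|gQe_m\|\le2\gamma_m+r^{-4}\|gQe_m\|$. So $\|gQe_m\|=O(\gamma_m)$, and therefore
$$(g^*t^{-2N}gQ)_{nm}=O(\delta_n\gamma_m)\qquad\text{for }t\in\{r,R\}.$$
Together with (11), this gives
$$(M_RQ)_{nm}=\theta^{-n}\big[(I-g^*g)_{nm}+O(\delta_n\gamma_m)\big].$$
Both $M_RQ$ and $g^*g$ are Hermitian. So for $n>m$,
$$(1-\theta^{n-m})\,|(g^*g)_{nm}|\le C\big(\delta_n\gamma_m+\theta^{n-m}\delta_m\gamma_n\big).$$
Let $q=\max(\theta,\sigma_1/\sigma)<1$. For every $\varepsilon>0$, Lemma 14(iv) bounds the right side by $C_\varepsilon\,q^n(1+\varepsilon)^n\sigma^{m+n}$. Choosing $q(1+\varepsilon)<1$ completes the proof. □

*Proof of Proposition 12.* For $|w|,|\zeta|>\sigma$, consider
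$$J(w,\zeta)=\sum_{l\ge1}\frac{E_l(w)\overline{E_l(\zeta)}}l=\sum_{m,n}\frac{(gg^*)_{mn}}{\sqrt{mn}}\,w^{-m}\,\overline\zeta^{\,-n}.$$
Since $g$ is symmetric, $gg^*$ is the complex conjugate of $g^*g$. By Lemma 15, $J$ is the sum of a function of $w\overline\zeta$ and a bounded function.

We now compute $J$ in a second way. Fix $t\in(\rho,1)$. For $\sigma<|w|\le t$, put $\tau(w)=W(\Psi(w))$ if $\Psi(w)\notin\Omega_t$, and $\tau(w)=0$ otherwise. Here $W$ is the inverse of $\Psi$ on $\{|w|>\rho\}$. By Lemma 14(ii) we have $|\tau|<1$, and by (10) we have $E_l(w)=\tau(w)^l+O(t^l)$. Hence
$$J(w,\zeta)=-\log\big(1-\tau(w)\overline{\tau(\zeta)}\big)+O(1).$$
So for $|w|=|\zeta|=\sigma$, the function $J(sw,s\zeta)$ is unbounded as $s\downarrow1$ exactly when
$$\Psi(w)=\Psi(\zeta)\in\partial\Omega.\tag{12}$$
By the first description of $J$, the set of pairs satisfying (12) is invariant under simultaneous rotation of $w$ and $\zeta$.

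This set contains a diagonal pair, by Lemma 14(iii). Therefore $\Psi$ maps the whole circle $|w|=\sigma$ into $\partial\Omega$. If the set contains $(w,e^{i\varphi}w)$, then $\Psi$ is invariant under rotation by $\varphi$ on that circle, and hence everywhere. Univalence near infinity then forces $e^{i\varphi}=1$.

Thus $\Psi$ maps the annulus $\sigma<|w|<1$ properly onto $\Omega$, and is injective on each boundary circle. By the argument principle its degree is two. Exchanging the two preimages defines a nontrivial holomorphic involution of the annulus. It is not a rotation, so it has the form $w\mapsto b/w$ with $|b|=\sigma$.

The identity $\Psi(b/w)=\Psi(w)$ continues $\Psi$ to the sphere, with simple poles at $0$ and $\infty$ only. Hence $\Psi(w)=\beta(w+b/w)+a$. □

*Proof of Theorem 5.* For a conformal map $h$, the unitary map $\phi\mapsto(\phi\circ h)h'$ preserves orthogonality on corresponding sets. Sufficiency therefore follows from the orthogonality of the monomials and from the proof of Theorem 4.

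For two smooth domains, necessity follows from Lemma 11 and Proposition 12. Indeed, the level curves of $\beta(w+b/w)+a$ are concentric circles if $b=0$ and confocal ellipses otherwise.

Three arbitrary Jordan domains are nested, by Lemma 11. The map $h$ attached to the smallest takes them to $\Omega$, $\Omega_r$ and $\Omega_{r'}$, and takes $\mathbb D$ to $\Omega_R$, where $1<r<r'<R$. The domain $\Omega_r$ is smooth, so Proposition 12 applies to $\Psi(rw)$. By analytic continuation, $\Psi$ has the same form on all of $|w|>1$. □

**Remark 16.** We do not know whether smoothness can be dropped from Theorem 3 or from the two-domain case of Theorem 5. Nor have we classified simultaneously observable sets of arbitrary topology.
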